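\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\title{Prescribed-Time Output Tracking Design and Its Limits for the Direct Contact Membrane Distillation Parabolic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the tracking of the outlet temperatures in a Direct Contact Membrane Distillation (DCMD) model, made of two advection--diffusion equations in two dimensions coupled at the boundary. The control is a heat flux at the outlets, only the inlet temperatures are measured, and the inlet fluxes are unknown disturbances. We assume that the disturbances are spatially uniform on some known part of the inlets and, in the co-current case, that the channels differ in diffusivity or in velocity. We then design linear output feedbacks that, without noise, recover the state and the disturbance exactly after any prescribed time $T$. With the first one, each actuated outlet follows an arbitrary bounded reference exactly after $T$. The second one acts on the feed side only and tracks both outlets exactly after $T$ whenever some trajectory of the plant realizes the reference. A restriction on the reference is necessary in this case. Bounded measurement noise is amplified by at most $e^{C/T}$, and this order is optimal. If either assumption is dropped, finite-time tracking of an actuated outlet is impossible, and we determine the supremum of the achievable exponential rates.
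\end{abstract}

\noindent\textbf{Keywords:} membrane distillation, output tracking, disturbance rejection, prescribed-time control, observability.

\section{Introduction}

Membrane distillation produces fresh water from sea water by means of a temperature difference. In a DCMD module, a warm feed and a cold permeate flow along the two faces of a hydrophobic membrane, in the same direction (co-current) or in opposite directions (counter-current). The production depends on the two temperature fields, which can be measured and actuated only at the boundary. They are modeled by two advection--diffusion equations coupled through the membrane \cite{Eleiwi,GLV}.

Ghattassi, Laleg and Vivalda \cite{GLV} posed the problem of tracking the outlet temperatures of the co-current module from inlet measurements, under an unknown inlet flux $d(t)$. Following Jin and Guo \cite{JG}, they combine an extended state observer with a servomechanism. Their main theorem (in \cite[Section 5.3]{GLV}) concerns a control on the feed outlet and references that are $W^{1,\infty}$ in time. It states that the closed loop is bounded and that the estimation error and both tracking errors decay exponentially. They also consider noise that is $W^{2,\infty}$ in time. The claim on the permeate outlet needs a restriction: Proposition~\ref{prop:counter} gives a constant reference that no feed-side control can track.

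Our purpose is to replace exponential convergence by exact tracking after an arbitrarily short time $T$, with the same sensors and actuator, in both configurations. The reference, the disturbance and the noise need only be locally bounded in time. We make two assumptions. The disturbance is uniform in space on some known subinterval of the inlets, with no model of its time dependence. In the co-current case, the two channels differ in diffusivity or in velocity. Both hold in the example simulated in \cite{GLV}.

Under these assumptions and without noise, Theorem~\ref{thm:main} shows that the estimation error vanishes after time $T$. A first design also cancels the error at each actuated outlet, whatever the reference. A second design handles both outlets with the feed control alone. On any time interval, after a delay $T$, its error is at most $e^{C/T}$ times the infimum of the errors of all trajectories of the plant. In particular it is zero when the reference can be realized. Noise is amplified by at most $e^{C/T}$, and no feedback has a gain of smaller order. If either assumption is dropped, the same estimates hold up to an exponentially decaying term, and the supremum of the achievable rates at the actuated outlets is the decay rate of the operator with Dirichlet inlets.

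The tracking results for heat equations with unmodeled disturbances that we know of are asymptotic or exponential; see \cite{JG} in one dimension and \cite{ZGX} in several. The recent abstract theory of active disturbance rejection \cite{HP} also gives exponential convergence, for disturbances in the input channel. The regulator of \cite{LFW} assumes a finite-dimensional exosystem. Finite-time stabilization is known for undisturbed one-dimensional equations \cite{CN,SKV}. In finite dimension, finite-time observers appear in \cite{EK}, and the obstruction that zeros create for unknown-input observers is classical \cite{Hautus}.

The new ingredient is that the membrane makes the observer error of \cite{GLV} visible despite the disturbance. When the errors in the two channels differ, heat crosses the membrane and bends their transverse profiles, which a uniform disturbance cannot imitate. We turn this into an observability inequality. We also show that the whole module can be observed, and driven to zero, from a part of one outlet. The proofs use the method of analyticity and propagation of smallness of \cite{AEWZ,EMZ}, with the telescoping argument of \cite{Miller}. Near the ends of the membrane, where we have no analyticity estimate, we use the Carleman inequality of \cite{FGGP}.

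Section~\ref{sec:model} presents the model and Section~\ref{sec:exist} solves it for rough boundary data. Section~\ref{sec:obs} proves the observability inequalities. The feedback and the main theorem are in Section~\ref{sec:track}, the lower bounds in Section~\ref{sec:limits}, and some comments in Section~\ref{sec:concl}. The estimates on the homogeneous operator are proved in Appendix~\ref{app}.

\section{Mathematical model of the DCMD process}\label{sec:model}

As in \cite{GLV}, both channels are mapped to $\Omega=(0,1)\times(0,L)$, with the membrane at $x=1$. For $j\in\{f,p\}$, let $j'$ be the other index. The feed and permeate temperatures $w=(w_f,w_p)$ satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\partial_tw_j-\alpha_j\Delta w_j+\beta_j\partial_yw_j=0&&\text{in }\Omega,\\
&\partial_xw_j=0&&\text{on }x=0,\\
&\partial_xw_j=-\gamma_j(w_j-w_{j'})&&\text{on }x=1,
\end{aligned}\right.
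\end{equation}
where $\alpha_j,\gamma_j>0$ and $\beta_j\in\R$ are known constants.

A \emph{port} $P$ is a component $j$ together with one of the sides $y=0$, $y=L$. We write $w|_P$ and $\partial_\nu w|_P$ for the value and the outward normal derivative of $w_j$ on that side, and call them the temperature and the flux at $P$. The feed enters at $y=0$. The permeate enters at $y=0$ in the co-current configuration and at $y=L$ in the counter-current one. We denote by $\In$ the set of the two inlets, by $F$ and $Q$ the feed and permeate outlets, and set $\Out=\{F,Q\}$.

\begin{remark}
The sign in the membrane condition is that of the physical models (2.11) and (4.1) of \cite{GLV}. Their matrix form (5.1) is printed with the opposite sign, which we regard as a misprint.
\end{remark}

The state space is $\X=L^2(\Omega)^2$, with inner product $\langle z,\phi\rangle=\sum_j(\alpha_j\gamma_j)^{-1}\int_\Omega z_j\phi_j$ and norm $\|\cdot\|$. For signals on one or several ports, $\|\cdot\|_\Gamma$ is the $L^2$ norm in $x$, and $\|b\|_I=\sup_{t\in I}\|b(t)\|_\Gamma$. Suprema and limits of such signals are essential ones. A nonempty open interval $\omega\subset(0,1)$ is fixed throughout. Unless stated otherwise, $C$ depends only on the coefficients, $L$ and $\omega$. For $0<\tau\le1$, a factor $e^{C/\tau}$ absorbs constants and powers of $1/\tau$.

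\section{Existence and uniqueness of the solutions of system~\eqref{model}}\label{sec:exist}

\subsection{Homogeneous boundary conditions}

For a set $D$ of ports, let $V_D$ be the space of $z\in H^1(\Omega)^2$ that vanish at the ports in $D$. Put
\[
\fa(z,\phi)=\sum_j\frac1{\alpha_j\gamma_j}\int_\Omega\bigl(\alpha_j\nabla z_j\cdot\nabla\phi_j+\beta_j(\partial_yz_j)\phi_j\bigr)+\int_{x=1}(z_f-z_p)(\phi_f-\phi_p).
\]
This form is bounded on $V_D$, and coercive after adding a multiple of $\langle\cdot,\cdot\rangle$. The operator given by $\langle A_Dz,\phi\rangle=-\fa(z,\phi)$ therefore has compact resolvent and generates an analytic semigroup $S_D$ \cite[Chapter 1]{Ouhabaz}. It solves \eqref{model} with zero temperature on $D$ and zero flux at the other ports. We write $S_F$ for $S_{\{F\}}$. The adjoint semigroup solves \eqref{model} with $-\beta_j$ in place of $\beta_j$, with zero temperature on $D$ and $\alpha_j\partial_yz_j+\beta_jz_j=0$ at the other ports.

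We call $z(t)=S_D(t)z_0$ and $z(t)=S_D^*(t)z_0$ \emph{free solutions}. They satisfy
\begin{equation}\label{smooth}
\|\partial_t^kz(t)\|\le C^{k+1}k!\,t^{-k}\|z_0\|,\qquad\|z(t)\|_{H^1}\le Ct^{-1/2}\|z_0\|,\qquad0<t\le1.
\end{equation}
Let $-\lambda_D$ be the largest real part of an eigenvalue of $A_D$. By analyticity, $\|S_D(t)\|\le C_\mu e^{-\mu t}$ for $\mu<\lambda_D$. Lemma~\ref{lem:stable} shows that $\lambda_D>0$ if $D\ne\emptyset$.

\subsection{Inhomogeneous boundary conditions}

Since references and noise are only bounded, we define solutions by Green's formula. A test function on a compact time interval $I$ is a function $\phi\in C^\infty(I\times\overline\Omega)$ that vanishes near the ends of $I$ and satisfies $\partial_x\phi=0$ on $x=0$ and $x=1$.

\begin{definition}\label{def:traj}
Let $w\in C(I;\X)$ belong to $L^2(I;H^1((0,1)\times(\rho,L-\rho))^2)$ for all small $\rho>0$, with membrane trace in $L^2(I;L^{4/3}(0,L)^2)$. It is a \emph{trajectory} if there are functions $g_P\in L^2(I\times(0,1))$ and linear functionals $h_P$ such that, for each $j$ and each test function,
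\begin{multline}\label{green}
-\iint_{I\times\Omega}w_j(\partial_t\phi+\alpha_j\Delta\phi+\beta_j\partial_y\phi)+\alpha_j\gamma_j\iint_{x=1}(w_j-w_{j'})\phi\\
=\sum_{P\text{ port of }j}\Bigl(\alpha_jh_P(\phi|_P)-\iint_Pg_P(\alpha_j\partial_\nu\phi+\beta_j\nu_y\phi)\Bigr).
\end{multline}
We then set $w|_P=g_P$ and $\partial_\nu w|_P=h_P$.
\end{definition}

The test functions $\psi(t,x)\chi(y)$ show that $w$ determines $g_P$ and $h_P$. Take in particular $\psi$ with compact support, $\chi=1$ and $\alpha_j\chi'+\beta_j\chi=0$ at $P$, and $\chi=0$ near the opposite side. This gives
\begin{equation}\label{flux}
\|\partial_\nu w|_P\|_{H^{-2}(I\times(0,1))}\le C\|w\|_{L^2(I;\X)}.
\end{equation}

\begin{proposition}\label{prop:wp}
Let $D$ be a set of ports, $I$ a compact interval starting at $t_0$, $w_0\in\X$ and $b\in L^\infty(I;L^2(0,1)^4)$. There is a unique trajectory with $w(t_0)=w_0$, with $w|_P=b_P$ for $P\in D$, and with $\partial_\nu w|_P=b_P$ for $P\notin D$. For $0<t-t_0\le1$ and $P\notin D$,
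\begin{equation}\label{short}
\|w(t)\|\le C\bigl(\|w_0\|+\|b\|_{[t_0,t]}\bigr),\qquad
\|w(t)|_P\|_\Gamma\le C\Bigl(\frac{\|w_0\|}{\sqrt{t-t_0}}+\|b\|_{[t_0,t]}\Bigr).
\end{equation}
If $D\neq\emptyset$ and $0<\mu<\lambda_D$, then for all $t\in I$
\begin{equation}\label{long}
\|w(t)\|\le C_\mu\Bigl(e^{-\mu(t-t_0)}\|w_0\|+\sup_{t_0\le s\le t}e^{-\mu(t-s)}\|b(s)\|_\Gamma\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
We take $t_0=0$.

\emph{Uniqueness.} Suppose that the data vanish. Regard $-\gamma_j(w_j-w_{j'})|_{x=1}$ as a given flux. Functions in $H^1(\Omega)$ have traces in $L^4$, so the scalar problem for the component $j$ with this flux has a variational solution $\tilde w_j$. Test \eqref{green} with $\vartheta(t)\cos(n\pi x)\psi(y)$. Here $\psi$ is an eigenfunction of $\alpha_j\partial_y^2+\beta_j\partial_y$, with $\psi=0$ at the ports in $D$ and $\alpha_j\psi'+\beta_j\psi=0$ at the others. The right-hand side vanishes. Hence the integrals of $w_j$ and $\tilde w_j$ against $\cos(n\pi x)\psi(y)$ solve the same ordinary differential equation, with zero initial value. These functions are complete in $L^2(\Omega)$, so $w_j=\tilde w_j$. Thus $w$ is a variational solution of the homogeneous coupled problem, and $w=0$.

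\emph{Existence.} In this step the constants may depend on an upper bound for the length of $I$. Let $P\in D$ be a port of the component $j$, say at $y=0$; the other side is symmetric. Let $N(t)$ be the Neumann semigroup of $\alpha_j\partial_x^2$ on $(0,1)$, and set
\[
G_P(t,\cdot,y)=\int_0^tk(s,y)N(s)b_P(t-s)\dd s,\qquad
k(s,y)=\frac{y}{\sqrt{4\pi\alpha_js^3}}\,e^{-(y-\beta_js)^2/(4\alpha_js)}.
\]
For smooth compactly supported $b_P$, this is the classical solution of the $j$-th equation in $y>0$, with value $b_P$ at $y=0$ and zero flux at $x=0,1$. Its Green formula, for test functions vanishing at both ports, extends to $b_P\in L^2$ by Young's convolution inequality. We have $\|N(s)\|_{L^2\to L^\infty}\le Cs^{-1/4}$ and, by scaling,
\[
\|k(s,\cdot)\|_{L^2(0,L)}\le Cs^{-3/4},\qquad\int_Ik(s,y)s^{-1/4}\dd s\le Cy^{-1/2}.
\]
Put $B=\|b\|_{[0,t]}$. It follows that $G_P\in C(I;L^2(\Omega))$, $\|G_P(t)\|_{L^2}\le CB$ and $|G_P(t,1,y)|\le CBy^{-1/2}$. The last function is in $L^{4/3}(0,L)$. Away from $y=0$, both $G_P$ and $\nabla G_P$ are $O(B)$.

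Multiply $G_P$ by a cutoff in $y$, equal to $1$ near $P$ and to $0$ near the opposite side, and place it in the component $j$. Let $G$ be the sum over $P\in D$. We seek $w=G+\tilde w$, where $\tilde w$ is the variational solution of
\[
\langle\partial_t\tilde w,\phi\rangle+\fa(\tilde w,\phi)=R(t)\phi\quad(\phi\in V_D),\qquad\tilde w(0)=w_0.
\]
The functional $R(t)$ collects the commutators with the cutoffs, the prescribed fluxes, and the term $-\int_{x=1}(G_f-G_p)(\phi_f-\phi_p)$. Then \eqref{green} holds for test functions vanishing on $D$, and its defect for the others defines the fluxes on $D$.

Functions in $H^{3/4}(\Omega)$ have traces in $L^4$, so $|R(t)\phi|\le CB\|\phi\|^{1/4}\|\phi\|_{H^1}^{3/4}$. By \eqref{smooth} and duality, $S_D(s)R(t)$ has norm at most $CBs^{-3/8}$ in $\X$ and $CBs^{-7/8}$ in $H^1$. Both powers are integrable. Since $w|_P=\tilde w|_P$ for $P\notin D$, Duhamel's formula gives \eqref{short}.

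For \eqref{long}, split $b$ into pieces supported in time intervals of length at most one. Apply \eqref{short} to each piece, then the decay of $S_D$ at a rate in $(\mu,\lambda_D)$, and sum.
\end{proof}

By uniqueness, a continuous function that solves this problem on consecutive intervals solves it on their union.

\section{Observability of the co-current and counter-current operators}\label{sec:obs}

Our first assumption concerns the module.
\begin{itemize}
\item[(H1)] The configuration is counter-current, or it is co-current and $(\alpha_f,\beta_f)\ne(\alpha_p,\beta_p)$.
\end{itemize}
For $0<\ell\le1$, let $Y=H^{-3}((0,\ell)\times\omega)$ be the dual of $H_0^3((0,\ell)\times\omega)$. This weak norm is what allows for rough noise.

\begin{thm}\label{thm:obs}
Consider one of the following situations.
\begin{enumerate}
\item[(a)] $z$ is a free solution for some set $D$, and $P$ is any one port. The observation $\Ob z$ is $\partial_\nu z|_P$ if $P\in D$, and $z|_P$ otherwise.
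\item[(b)] (H1) holds, $z(t)=S_\In(t)z_0$, and $\Ob z=\partial_x\partial_\nu z|_\In$, which has two components.
\end{enumerate}
Then, for all $0<\ell\le1$ and $z_0\in\X$,
\[
\|z(\ell)\|+\|\partial_tz(\ell)\|\le e^{C/\ell}\|\Ob z\|_Y.
\]
\end{thm}

\begin{proof}
Shrinking $\omega$, we may assume $\overline\omega\subset(0,x_1)$ with $x_1<1$. We first prove that there is $\theta\in(0,1)$ such that, for $0<\tau\le1$,
\begin{equation}\label{interp}
\|z(\tau)\|\le e^{C/\tau}\varepsilon^\theta\|z_0\|^{1-\theta},\qquad\varepsilon=\|\Ob z\|_{H^{-3}((\tau/2,\tau)\times\omega)}.
\end{equation}
We normalize $\|z_0\|=1$.

\emph{Step 1: holomorphic extension.} Let $\mathcal K_0$ be the convex hull of $[0,x_1]\times[0,L]$ and $\{1\}\times[L/3,2L/3]$. It avoids the ends of the membrane. We use the variables $(s,x,y)$, with $s=t/\tau$, on the convex body $\mathcal K=[1/2,1]\times\mathcal K_0$.

By Lemma~\ref{lem:analytic}, the Taylor series of $z$ at the points of $\mathcal K$ converge in complex balls whose radius does not depend on $\tau$, and they represent $z$ on $\mathcal K$. If two such balls meet, their intersection contains a real open subset of $\mathcal K$, so the series agree. Thus $z$ extends holomorphically to a fixed convex open neighborhood $W\subset\mathbf C^3$ of $\mathcal K$. After reducing $W$, each fixed derivative of $z$ is bounded there by $e^{C/\tau}$. In particular $\varepsilon\le e^{C/\tau}$. We call \emph{sides} the sections of $W$ by $y=0$, $y=L$ and $x=1$. By analytic continuation, the equations hold in $W$ and the boundary conditions hold on the sides.

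\emph{Step 2: propagation of smallness.} Let $G$ be a fixed linear combination of derivatives of $z_f$ and $z_p$. We say that $G$ is \emph{small} if, on each compact subset of $W$,
\begin{equation}\label{small}
|G|\le e^{C/\tau}\varepsilon^\theta
\end{equation}
for some $C,\theta>0$ independent of $\tau$ and $z_0$. Smallness on a side is defined in the same way. Since $\varepsilon\le e^{C/\tau}$, the exponent can always be decreased. Hence sums and derivatives of small functions are small. On a side, the same holds for tangential derivatives.

We recall the two-constants theorem \cite[Section 4.5]{Klimek}. Let $U\subset\mathbf C^n$ be a domain, $E$ a nonempty open subset of $U\cap\R^n$, and $U'\subset U$ a compact set. There is $\theta\in(0,1)$ such that $\sup_{U'}|G|\le(\sup_E|G|)^\theta(\sup_U|G|)^{1-\theta}$ for all bounded holomorphic $G$. So it suffices to check \eqref{small} on one fixed real open set, in $W$ or in a side. This has three consequences.

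(i) \emph{If $G$ solves one of the two scalar equations, and $G$ and $\partial_\nu G$ are small on a side, then $G$ is small.} At a real point of the side, Cauchy's inequalities give the hypothesis of Lemma~\ref{lem:cauchy} with $M=e^{C/\tau}\varepsilon^\theta$. The lemma bounds all Taylor coefficients of $G$ in $(s,x,y)$, and \eqref{small} follows on a ball of fixed radius.

(ii) \emph{If $\partial_xG$ is small and $G$ is small on $x=1$, then $G$ is small.} Integrate in $x$ near a point of the membrane.

(iii) \emph{Each component $G$ of $\Ob z$ is small on its side.} For a cutoff $\chi\in C_c^\infty((1/2,1)\times\omega)$,
\[
\|\chi G\|_{L^\infty}\le C\|\chi G\|_{H^2(\R^2)}\le C\|\chi G\|_{H^{-3}(\R^2)}^{1/2}\|\chi G\|_{H^7(\R^2)}^{1/2}\le e^{C/\tau}\varepsilon^{1/2}.
\]

\emph{Step 3: $z$ is small in case (a).} Let $P$ belong to the component $j$. By (iii) and the boundary condition at $P$, both $z_j$ and $\partial_\nu z_j$ are small on that side. So $z_j$ is small by (i). On the membrane,
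\[
z_{j'}=z_j+\gamma_j^{-1}\partial_xz_j,\qquad\partial_xz_{j'}=-\gamma_{j'}\gamma_j^{-1}\partial_xz_j.
\]
By (i) again, $z_{j'}$ is small.

\emph{Step 4: $z$ is small in case (b).} For each $j$, the function $\partial_xz_j$ solves the $j$-th equation. It vanishes at the inlet, where its normal derivative is small by (iii). Hence $\partial_xz_f$ and $\partial_xz_p$ are small. On the membrane $z_f-z_p=-\gamma_f^{-1}\partial_xz_f$, so $z_f-z_p$ is small by (ii).

We claim that $g=\partial_yz_f$ is small on $y=0$. In the counter-current case this side is the permeate outlet, so $g=\partial_y(z_f-z_p)$ there and the claim follows. In the co-current case, apply the permeate operator to the small function $z_f-z_p$ and use the feed equation. Since $\partial_x^2z_f$ is small, we find that
\[
(\alpha_f-\alpha_p)\partial_yg-(\beta_f-\beta_p)g\quad\text{is small.}
\]
If $\alpha_f=\alpha_p$, then $g$ is small by (H1). Otherwise we use that $g=0$ on $y=L$. Then $\partial_yg$ is small on that side, and $g$ is small by (i). This proves the claim. Since $z_f=0$ on $y=0$, (i) shows that $z_f$ is small. So is $z_p$.

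\emph{Step 5: conclusion.} In both cases $z$ satisfies \eqref{small} on $\mathcal K$. Lemma~\ref{lem:carleman}, applied on $(\tau/2,\tau)$, gives \eqref{interp}.

Fix $q\in(1-\theta,1)$. Put $s_n=q^n\ell/2$, $\tau_n=s_n-s_{n+1}$, $a_n=\|z(s_n)\|$ and $E=\|\Ob z\|_Y$. Restriction does not increase the $H^{-3}$ norm. So \eqref{interp}, started at $s_{n+1}$, gives $a_n\le e^{C/\tau_n}E^\theta a_{n+1}^{1-\theta}$. By iteration,
\[
a_0\le\exp\Bigl(C\sum_{n<N}\frac{(1-\theta)^n}{\tau_n}\Bigr)E^{1-(1-\theta)^N}a_N^{(1-\theta)^N}.
\]
The sum is at most $C/\ell$ and $(a_N)$ is bounded. Letting $N\to\infty$ gives $\|z(\ell/2)\|\le e^{C/\ell}E$. We conclude with \eqref{smooth}.
\end{proof}

For $b\in L^\infty(0,\ell;L^2(0,1))$, let $\Psi b$ be the trajectory with zero initial state, temperature $b$ at $F$, and zero flux at the three other ports. Elements of $H_0^3=H^3_0((0,\ell)\times\omega)$ are extended by zero, so that $\|c\|_{[0,\ell]}\le C\|c\|_{H_0^3}$.

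\begin{proposition}\label{prop:gains}
There are linear operators $K_2:Y\to\X$ and $K_3:\X\to H_0^3$ and, under (H1), $K_1:Y^2\to\mathcal D(A_\In)$, all of norm at most $e^{C/\ell}$, such that for every $z_0\in\X$
\[
K_1\bigl(\partial_x\partial_\nu S_\In(\cdot)z_0|_\In\bigr)=S_\In(\ell)z_0,\quad
K_2\bigl(S_F(\cdot)z_0|_Q\bigr)=S_F(\ell)z_0,\quad
(\Psi K_3z_0)(\ell)=-S_F(\ell)z_0.
\]
\end{proposition}

\begin{proof}
The observations belong to $Y$ by \eqref{flux} and Definition~\ref{def:traj}. By Theorem~\ref{thm:obs}, the first two identities define bounded operators on the spaces of observations. We extend them by continuity, and by zero on the orthogonal complements.

For $K_3$, let $c\in C_c^\infty((0,\ell)\times\omega)$ and $z(t)=S_F^*(t)z_0$. By Lemma~\ref{lem:analytic}, $z$ is smooth for $t>0$ away from the ends of the membrane. Write $\Psi c$ as a smooth lifting $(c\chi(y),0)$ plus a function with values in $V_{\{F\}}$, and test its equation with $z(\ell-t)$. This gives
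\[
\langle(\Psi c)(\ell),z_0\rangle=-\frac1{\gamma_f}\int_0^\ell\!\!\int_\omega c(t,x)\,\partial_\nu z|_F(\ell-t,x)\dd x\dd t.
\]
By Theorem~\ref{thm:obs}(a), the bounded map $\Lambda:H_0^3\to\X$, $c\mapsto(\Psi c)(\ell)$, satisfies $\|S_F^*(\ell)z_0\|\le e^{C/\ell}\|\Lambda^*z_0\|$. As above, there is an operator $K$ of norm at most $e^{C/\ell}$ with $K\Lambda^*=S_F^*(\ell)$. We take $K_3=-K^*$.
\end{proof}

\section{Output tracking in prescribed time for the DCMD system}\label{sec:track}

Let $J$ be the set of actuated outlets. We allow $J=\{F\}$, which is the one-sided actuation of \cite{GLV}, and $J=\Out$. The plant is \eqref{model} with
\begin{equation}\label{plant}
\partial_\nu w|_\In=d,\qquad\partial_\nu w|_J=u,\qquad\partial_\nu w|_{\Out\setminus J}=0.
\end{equation}
The measurement is $y_m=w|_\In+\sigma$ and the tracking error is $e=w|_\Out-r$. The disturbance $d$, the noise $\sigma$ and the reference $r$ belong to $L^\infty_{\rm loc}([0,\infty);L^2(0,1)^2)$. The controller knows only the present and past values of $y_m$ and $r$. Our second assumption is the following.
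\begin{itemize}
\item[(H2)] For almost every $t$, both components of $d(t,\cdot)$ are constant on $\omega$.
\end{itemize}

Fix $T\in(0,1]$. Put $\ell=T/5$, $t_n=n\ell$ and $I_n=[t_n,t_{n+1}]$. The operators $K_1$, $K_2$, $K_3$ are used on the periods $I_n$ by translation in time, with signals restricted to $\omega$. We denote by $\Psi_n$ the translate of $\Psi$ to $I_n$.

\subsection{State observer design}

We start from the extended state observer of \cite{GLV,JG}. It is the trajectory $v$ with $v(0)=v_0$ and
\begin{equation}\label{eso}
v|_\In=y_m,\qquad\partial_\nu v|_J=u,\qquad\partial_\nu v|_{\Out\setminus J}=0.
\end{equation}
Its error $z=w-v$ satisfies
\begin{equation}\label{zeq}
z|_\In=-\sigma,\qquad\partial_\nu z|_\Out=0.
\end{equation}
At the inlets $\partial_\nu z=d-\partial_\nu v$. Under (H2), differentiation in $x$ removes $d$ on $\omega$. We therefore set $\hat z=0$ on $[0,\ell)$ and, for $n\ge1$ and $t_n\le t<t_{n+1}$,
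\begin{equation}\label{zhat}
\hat z(t)=-S_\In(t-t_n)K_1\bigl(\partial_x\partial_\nu v|_\In\text{ on }I_{n-1}\bigr).
\end{equation}
Our estimates of the state and of the disturbance are $\hat w=v+\hat z$ and $\hat d=\partial_\nu\hat w|_\In$. We put $\zeta=w-\hat w=z-\hat z$.

\begin{lemma}\label{lem:observer}
Assume (H1) and (H2). For $n\ge1$ and $t_n\le t<t_{n+1}$,
\[
\|\zeta(t)\|+\|\zeta(t)|_\Out\|_\Gamma\le e^{C/T}\|\sigma\|_{[t_{n-1},t]}.
\]
\end{lemma}

\begin{proof}
On $[t_{n-1},t]$ write $z=z^0+z^1$, where $z^0=S_\In(\cdot-t_{n-1})z(t_{n-1})$. Let $\Ob=\partial_x\partial_\nu|_\In$ on $I_{n-1}\times\omega$. By (H2), $\Ob v=-\Ob z$. Hence $\hat z(t_n)=z^0(t_n)+K_1\Ob z^1$, and
\[
\zeta(t)=z^1(t)-S_\In(t-t_n)K_1\Ob z^1.
\]
By \eqref{short} and \eqref{flux}, the norms $\|z^1(t)\|$, $\|z^1(t)|_\Out\|_\Gamma$ and $\|\Ob z^1\|_Y$ are at most $C\|\sigma\|_{[t_{n-1},t]}$. Finally, $S_\In$ is bounded on $\mathcal D(A_\In)$, which embeds in $H^1(\Omega)^2$.
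\end{proof}

\subsection{Servomechanism}

We take $u=0$ on $I_0$. On each later period, the same copy $v$ of the plant serves as the servo system. We prescribe its temperature on $J$ and apply the resulting flux to the plant:
\begin{equation}\label{servo}
v|_J=r|_J+c-\hat z|_J,\qquad u=\partial_\nu v|_J.
\end{equation}
The prescribed temperature need not be smooth, so $u$ is a flux in the sense of Definition~\ref{def:traj}, bounded on each period by \eqref{flux}. There are two choices for the correction $c$.

\paragraph{Design A.} Here $J=\{F\}$ or $J=\Out$, and $c=0$.

\paragraph{Design B.} Here $J=\{F\}$, $c=0$ on $I_1$ and, for $n\ge2$,
\begin{equation}\label{corr}
c|_{I_n}=K_3\hat\eta_n,\qquad
\hat\eta_n=(\Psi_{n-1}c)(t_n)+K_2\bigl((\hat w-\Psi_{n-1}c)|_Q-r|_Q\text{ on }I_{n-1}\bigr).
\end{equation}

Both designs are linear and causal. The next lemma, which uses neither (H1) nor (H2), compares Design B with any other behavior of the plant.

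\begin{lemma}\label{lem:servo}
Consider Design B. Let $N\ge4$, $t_N\le t<t_{N+1}$ and $I=[t_{N-3},t]$. Let $w^*$ be a trajectory on $I$ with $\partial_\nu w^*|_\In=d$ and $\partial_\nu w^*|_Q=0$, whose error $e^*=w^*|_\Out-r$ is bounded. Then
\[
\|(w-w^*)(t)\|+\|(w-w^*)(t)|_Q\|_\Gamma+\|c\|_{I_N}\le e^{C/T}\bigl(\|e^*\|_I+\|\zeta|_\Out\|_I\bigr).
\]
\end{lemma}

\begin{proof}
Put $\eta=w-w^*$, $\epsilon=\zeta|_\Out-e^*$ and $E=\|\epsilon\|_I$. The flux of $\eta$ vanishes at the inlets and at $Q$. By \eqref{servo},
\[
\eta|_F=c+\epsilon|_F,\qquad\hat w|_Q-r|_Q=\eta|_Q-\epsilon|_Q.
\]
For $N-3\le n\le N-1$, the first identity gives, on $I_n$,
\begin{equation}\label{split}
\eta=S_F(\cdot-t_n)\eta(t_n)+\Psi_nc+\rho_n,\qquad\rho_n=\Psi_n(\epsilon|_F).
\end{equation}
By \eqref{short}, $\|\rho_n(t_{n+1})\|+\|\rho_n|_Q\|_{I_n}\le CE$. Insert \eqref{split} and the second identity in \eqref{corr}. The defining property of $K_2$ gives
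\[
\hat\eta_{n+1}-\eta(t_{n+1})=K_2(\rho_n|_Q-\epsilon|_Q)-\rho_n(t_{n+1}).
\]
Hence $\|\hat\eta_n-\eta(t_n)\|\le e^{C/T}E$ for $n=N-2,N-1,N$. For $n=N-2,N-1$, \eqref{split} and the defining property of $K_3$ give
\[
\eta(t_{n+1})=S_F(\ell)\bigl(\eta(t_n)-\hat\eta_n\bigr)+\rho_n(t_{n+1}).
\]
Therefore $\|\eta(t_n)\|$, $\|\hat\eta_n\|$ and $\|c\|_{I_n}$ are at most $e^{C/T}E$ for $n=N-1,N$. It remains to apply \eqref{short} to $\eta$, with $D=\{F\}$, on $[t_{N-1},t]$. The length of this interval lies between $\ell$ and $2\ell$.
\end{proof}

\subsection{Control design and closed-loop system}

A solution of the closed loop is a pair $(w,v)\in C([0,\infty);\X^2)$ of functions that are trajectories on each period and satisfy \eqref{plant} and \eqref{eso} there, with the control just defined.

With $J=\{F\}$, not every reference can be followed at both outlets. We measure the obstruction on an interval $[t',t'']$ by
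\[
\delta(t',t'')=\inf\bigl\{\|w^*|_\Out-r\|_{[t',t'']}:\ w^*\text{ a trajectory on }[t',t''],\ \partial_\nu w^*|_\In=d,\ \partial_\nu w^*|_Q=0\bigr\}.
\]
The infimum is over all initial states and all feed controls, including those chosen with full knowledge of $d$ and $r$. By definition, every feed control has $\|e\|_{[t',t'']}\ge\delta(t',t'')$.

\begin{thm}\label{thm:main}
Assume (H1) and (H2), and let $0<T\le1$. For either design, all $w_0,v_0\in\X$ and all $d,r,\sigma\in L^\infty_{\rm loc}([0,\infty);L^2(0,1)^2)$, the closed loop has a unique solution. It has the following properties, where $C$ does not depend on $T$ or on the data.
\begin{enumerate}
\item There are $\mu>0$ and $M_T$, independent of the data, such that for $t\ge0$
\[
\|w(t)\|+\|\hat w(t)\|+\|v(t)\|\le M_T\Bigl(e^{-\mu t}(\|w_0\|+\|v_0\|)+\sup_{0\le s\le t}e^{-\mu(t-s)}\|(d,r,\sigma)(s)\|_\Gamma\Bigr).
\]
Thus the states are bounded if $d,r,\sigma$ are bounded, and tend to zero if $d,r,\sigma$ do.
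\item For $t\ge T$,
\[
\|w(t)-\hat w(t)\|\le e^{C/T}\|\sigma\|_{[t-T,t]}.
\]
If $\sigma=0$, then $\hat w=w$ and $\hat d=d$ after time $T$.
\item With Design A, for almost every $t\ge T$,
\[
\|e(t)|_J\|_\Gamma\le e^{C/T}\|\sigma\|_{[t-T,t]}.
\]
If $\sigma=0$, each actuated outlet follows its reference exactly after time $T$.
\item With Design B, for $t'\ge0$ and $t''>t'+T$,
\[
\|e\|_{[t'+T,t'']}\le e^{C/T}\bigl(\delta(t',t'')+\|\sigma\|_{[t',t'']}\bigr).
\]
In particular, let $\sigma=0$. If some feed control, from some initial state, achieves $e=0$ after time $t'$, then Design B achieves $e=0$ after time $t'+T$ from every initial state. If some feed control achieves $e(t)\to0$, so does Design B.
\end{enumerate}
\end{thm}

\begin{proof}
We use the unknowns $(z,w)$. The closed loop is equivalent to \eqref{zeq}, together with \eqref{plant} with $u=0$ on $I_0$, and
\begin{equation}\label{weq}
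\partial_\nu w|_\In=d,\qquad w|_J=r|_J+c+(z-\hat z)|_J,\qquad\partial_\nu w|_{\Out\setminus J}=0\qquad\text{on }I_n,\ n\ge1.
\end{equation}
Proposition~\ref{prop:wp} determines $z$ for all times and $w$ on $I_0$. Suppose that the solution is known up to $t_n$, with $n\ge1$. Then $\hat z$ and $c$ are determined on $I_n$. The signals $c$ and $\hat z|_\Out$ are bounded there because $K_3$ maps into $H_0^3$ and $K_1$ into $\mathcal D(A_\In)$. So is $z|_\Out$, by \eqref{short}. Hence \eqref{weq} has a unique solution on $I_n$. This proves existence and uniqueness. Each step is bounded and causal, so claim 1 holds for $t\le T$.

Claim 2 follows from Lemma~\ref{lem:observer}. By \eqref{weq},
\begin{equation}\label{eJ}
e|_J=c+\zeta|_J\qquad\text{for }t\ge\ell,
\end{equation}
so the same lemma gives claim 3.

For claim 4, take $w^*$ as in the definition of $\delta(t',t'')$, with bounded error $e^*$. Let $t\in[t'+T,t'']$ and $t_N\le t<t_{N+1}$. Then $N\ge5$ and $t_{N-4}\ge t-T\ge t'$. Lemma~\ref{lem:observer} bounds $\zeta|_\Out$ on $[t_{N-3},t]$ by $e^{C/T}\|\sigma\|_{[t-T,t]}$. By Lemma~\ref{lem:servo},
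\begin{equation}\label{compare}
\|(w-w^*)(t)\|+\|(w-w^*)(t)|_Q\|_\Gamma+\|c\|_{I_N}\le e^{C/T}\bigl(\|e^*\|_{[t-T,t]}+\|\sigma\|_{[t-T,t]}\bigr).
\end{equation}
Now use \eqref{eJ} and $e|_Q=(w-w^*)|_Q+e^*|_Q$. Take the supremum over $t$, then the infimum over $w^*$.

It remains to prove claim 1 for $t\ge T$. Fix $0<\mu<\min(\lambda_\In,\lambda_J)$. The required bound holds for $z$ by \eqref{long}, and for $\zeta$ and $\zeta|_\Out$ by Lemma~\ref{lem:observer}. Since $v=w-z$ and $\hat w=w-\zeta$, it suffices to bound $w$. For Design A, apply \eqref{long} to \eqref{weq} with $D=J$, starting at time $\ell$. For Design B, let $w^*$ be the trajectory of the plant with $w^*(t-T)=0$ and $u=0$. By \eqref{short} and \eqref{compare}, $\|w(t)\|\le e^{C/T}\|(d,r,\sigma)\|_{[t-T,t]}$.
\end{proof}

We now drop both assumptions.

\begin{proposition}\label{prop:general}
Do not assume (H1) or (H2), and replace $K_1$ by $0$. Existence, uniqueness and claim 1 of Theorem~\ref{thm:main} still hold. For every $\mu\in(0,\lambda_\In)$, the three inequalities in claims 2--4 hold with each noise norm $\|\sigma\|_{[t',t'']}$ replaced by
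\[
C_\mu\bigl(e^{-\mu t'}\|w_0-v_0\|+\|\sigma\|_{[0,t'']}\bigr).
\]
\end{proposition}

\begin{proof}
Now $\zeta=z$. By \eqref{long}, and \eqref{short} on $[t-\ell,t]$, we have for $t\ge\ell$
\[
\|z(t)\|+\|z(t)|_\Out\|_\Gamma\le C_\mu\ell^{-1/2}\Bigl(e^{-\mu t}\|w_0-v_0\|+\sup_{0\le s\le t}e^{-\mu(t-s)}\|\sigma(s)\|_\Gamma\Bigr).
\]
Use this in place of Lemma~\ref{lem:observer} in the previous proof.
\end{proof}

\section{Illustrations and limits of performance}\label{sec:limits}

We first show that the term $\delta$ cannot be removed from claim 4. This also shows that the one-sided tracking of both outlets, stated in \cite{GLV} for all references, fails for some of them.

\begin{proposition}\label{prop:counter}
Let $J=\{F\}$, $d=0$ and $r=(0,1)$. There is $\kappa>0$ such that every trajectory of the plant on $[0,\infty)$ satisfies $\limsup_{t\to\infty}\|e(t)\|_\Gamma\ge\kappa$.
\end{proposition}

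\begin{proof}
Let $E$ be this upper limit, which we may assume finite. We have $w|_F=e|_F$, and the flux vanishes at the other ports. Estimates \eqref{long} and \eqref{short} with $D=\{F\}$ give $\limsup\|w(t)|_Q\|_\Gamma\le CE$. Since $1=w|_Q-e|_Q$, we get $1\le(C+1)E$.
\end{proof}

In the next two results, a \emph{feedback} is any map $(y_m,r)\mapsto u$, linear or not, for which the closed loop has a solution for all the data considered. It guarantees a property if all these solutions have it. The first result shows that neither (H1) nor (H2) can be omitted, and that the bound $\lambda_\In$ in Proposition~\ref{prop:general} is sharp.

\begin{proposition}\label{prop:rate}
Fix $r$ and let $\sigma=0$. Suppose that either
\begin{enumerate}
\item[(a)] $d$ ranges over $L^\infty(0,\infty;L^2(0,1)^2)$, or
\item[(b)] (H1) fails and $d$ ranges over the bounded disturbances that do not depend on $x$.
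\end{enumerate}
Then no feedback guarantees $e^{\lambda_\In t}\|e(t)|_F\|_\Gamma\to0$ for all $w_0$ and $d$, even if $J=\Out$.
\end{proposition}

\begin{proof}
Let $A_\In\phi=\lambda\phi$ with $\phi\ne0$ and $\re\lambda=-\lambda_\In$. By Theorem~\ref{thm:obs}(a), $\phi|_F\ne0$. Add the real or the imaginary part of $e^{\lambda t}\phi$ to a closed-loop solution. This changes neither $y_m$ nor $u$, so it gives a closed-loop solution for another initial state and another disturbance. The three errors at $F$ cannot all be $o(e^{-\lambda_\In t})$. It remains to check that the new disturbances are admissible.

In case (a), we need $\partial_\nu\phi|_\In\in L^2$. Consider the inlet of the component $j$, say at $y=0$. Let $\psi=\chi(y)\phi_j$, with $\chi=1$ near $0$ and $\chi=0$ near $L$. Then $G=-\Delta\psi\in L^2(\Omega)$ and $m=\partial_x\psi|_{x=1}\in L^4(0,L)$. Denote by a subscript $n$ the integral in $x$ against $\cos(n\pi x)$. We have $-\psi_n''+n^2\pi^2\psi_n=G_n+(-1)^nm$ and $\psi_n(0)=0$. Hence
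\[
|\psi_n'(0)|=\Bigl|\int_0^Le^{-n\pi y}\bigl(G_n+(-1)^nm\bigr)\dd y\Bigr|\le C\bigl(\|G_n\|_{L^2}+(1+n)^{-3/4}\|m\|_{L^4}\bigr).
\]
So the cosine coefficients of the flux are square summable.

In case (b), the module is co-current and the channels have common coefficients $\alpha,\beta$. Let $(\lambda_0,\varphi)$ be the first eigenpair of $-\alpha\partial_y^2+\beta\partial_y$ with $\varphi(0)=\varphi'(L)=0$. Testing $A_\In\phi=\lambda\phi$ with $e^{-\beta y/\alpha}\overline\phi$ shows that every eigenvalue is real and at most $-\lambda_0$. We may therefore take $\phi=(\varphi(y),\varphi(y))$, whose inlet flux does not depend on $x$.
\end{proof}

The order $e^{C/T}$ of the noise gain is also sharp.

\begin{proposition}\label{prop:gain}
There are $\kappa,T_0>0$ with the following property. Let $T\le T_0$ and $d=r=0$. If a feedback guarantees $\|e(t)|_F\|_\Gamma\le M\|\sigma\|_{[0,t]}$ for almost every $t\ge T$, for all $w_0$ and $\sigma$, then $M\ge e^{\kappa/T}$.
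\end{proposition}

\begin{proof}
Let $X_0=(1/2,L)$ and $0<4\rho<\min(1,L)$. Take $z_0=(\psi,0)$, where $\psi$ is smooth, supported within distance $\rho$ of $X_0$, independent of $y$ near $y=L$, and $\psi(X_0)\ne0$. Then $z_0\in\mathcal D(A_\emptyset)$, so $z(t)=S_\emptyset(t)z_0$ is continuous in $H^1$. In particular $\|z(t)|_F\|_\Gamma\ge\kappa_0>0$ for small $t$.

We use Davies' exponential weights \cite{Davies}. Put $\varpi_f(X)=\min\{(|X-X_0|-\rho)^+,\rho\}$ and $\varpi_p=\rho$, and test the equation with $(e^{2k\varpi_j}z_j)_j$, $k>0$. The two weights agree on the membrane, so the membrane term is nonnegative. Gronwall's lemma gives $\|e^{k\varpi}z(t)\|\le e^{C(1+k^2)t}\|z_0\|$. Take $k=\rho/(2Ct)$. For $t\le1$, the $L^2$ norms of $z_p$ on $\Omega$ and of $z_f$ on $\{y<L/2\}$ are then at most $Ce^{-2\kappa_1/t}$, with $\kappa_1>0$. The trace inequality $\|g\|_\Gamma^2\le C\|g\|_{L^2}\|g\|_{H^1}$ yields $\|z(t)|_\In\|_\Gamma\le Ce^{-\kappa_1/t}$.

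Let $w$ be a closed-loop solution without noise, so that $w|_F=0$ after time $T$. Then $w+z$ is a closed-loop solution with noise $-z|_\In$, since the measurement is the same. Taking $t\in(T,2T)$ gives $\kappa_0\le CMe^{-\kappa_1/(2T)}$.
\end{proof}

\begin{remark}
The simulation in \cite{GLV} has $L=2$, $\alpha_f=3$, $\alpha_p=3.5$, no convection and a spatially uniform disturbance. The Rayleigh quotient of $(\sin\frac{\pi y}4,\sin\frac{\pi y}4)$ gives $\lambda_\In\le3.5\,\pi^2/16<2.16$. This bounds the rate that the observer \eqref{eso} can guarantee. Since (H1) and (H2) hold, the corrected observer $\hat w$ is exact after any prescribed time in the absence of noise.
\end{remark}

\section{Conclusion and comments}\label{sec:concl}

Under (H1) and (H2), noise-free inlet measurements suffice for exact tracking in any prescribed time. This holds for arbitrary locally bounded references at the actuated outlets, and for all realizable references at both outlets with the feed control alone. Realizability is restrictive. By Proposition~\ref{prop:wp}, the disturbance and the feed reference determine the permeate reference up to an exponentially decaying term. Independent references thus require two actuators.

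The gains are infinite-dimensional, are not given in closed form, and use the exact coefficients. We have not studied their numerical approximation or the effect of errors in the coefficients. The tracking of the membrane temperature, proposed in \cite{GLV}, is not addressed here.

\appendix

\section{The operators related to the membrane distillation system}\label{app}

\subsection{Exponential stability}

When an inlet carries a Neumann condition, the convection term has no sign in the energy identity. We adapt instead the proof of the weak maximum principle in \cite[Theorem 8.1]{GT}.

\begin{lemma}\label{lem:stable}
If $D\ne\emptyset$, then $\lambda_D>0$.
\end{lemma}

\begin{proof}
Suppose that $A_D\phi=\lambda\phi$ with $\phi\ne0$ and $\re\lambda\ge0$. Let $M=\max_j\|\phi_j\|_{L^\infty}\le\infty$ and $0<k<M$. Put $\vartheta_j=(|\phi_j|-k)^+$ and $\psi_j=\vartheta_j\phi_j/|\phi_j|$, with $\psi_j=0$ where $\phi_j=0$. Both $\vartheta$ and $\psi$ are in $V_D$, and $\vartheta\neq0$. Pointwise,
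\begin{gather*}
\re(\nabla\phi_j\cdot\nabla\overline{\psi_j})\ge|\nabla\vartheta_j|^2,\qquad\re(\overline{\psi_j}\,\partial_y\phi_j)=\vartheta_j\partial_y\vartheta_j,\\
\re\bigl((\phi_f-\phi_p)\overline{(\psi_f-\psi_p)}\bigr)\ge(|\phi_f|-|\phi_p|)(\vartheta_f-\vartheta_p)\ge(\vartheta_f-\vartheta_p)^2.
\end{gather*}
Testing the equation with $\overline\psi$ therefore gives $\fa(\vartheta,\vartheta)\le0$.

Since $D\ne\emptyset$, the form $\fa$ without its convection terms vanishes on $V_D$ only at zero. By compactness it is equivalent to the squared $H^1$ norm. Moreover $\nabla\vartheta=0$ almost everywhere outside $E_k=\bigcup_j\{k<|\phi_j|<M\}$. The embedding $H^1\subset L^4$ gives
\[
\|\vartheta\|_{H^1}^2\le C\|\nabla\vartheta\|_{L^2}\|\vartheta\|_{L^2(E_k)}\le C|E_k|^{1/4}\|\vartheta\|_{H^1}^2.
\]
This is impossible, because $|E_k|\to0$ as $k\to M$.
\end{proof}

\subsection{Observation of both components on a strip}

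We use \cite[Theorem 1]{FGGP} in the following form, obtained by reversing and rescaling time. Let $O$ be a smooth bounded domain and $O_0\Subset O$ an open set. Let $\psi_0\in C^\infty(\overline O)$ be positive in $O$ and zero on $\partial O$, with all its critical points in $O_0$. For a large fixed $\lambda$, put
\[
\xi=\frac{e^{\lambda\psi_0}}{t(\tau-t)},\qquad\Phi=\frac{e^{2\lambda\max\psi_0}-e^{\lambda\psi_0}}{t(\tau-t)}.
\]
Given $\alpha>0$, there are $s_0$ and $C$, independent of $\tau$, with the following property. If $s\ge s_0(\tau+\tau^2)$, every weak solution of $\partial_tU-\alpha\Delta U=G$ in $(0,\tau)\times O$, $\partial_\nu U=h$, with $L^2$ data, satisfies
\begin{multline}\label{carleman}
\iint_Oe^{-2s\Phi}\bigl(s\xi|\nabla U|^2+(s\xi)^3U^2\bigr)+\iint_{\partial O}e^{-2s\Phi}(s\xi)^2U^2\\
\le C\Bigl(\iint_Oe^{-2s\Phi}G^2+\iint_{\partial O}e^{-2s\Phi}s\xi h^2+\iint_{O_0}e^{-2s\Phi}(s\xi)^3U^2\Bigr).
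\end{multline}

\begin{lemma}\label{lem:carleman}
For $x_1\in(0,1)$ there is $C$ such that every free solution satisfies
\[
\|z(\tau)\|\le e^{C/\tau}\|z\|_{L^2((0,\tau)\times(0,x_1)\times(0,L))},\qquad0<\tau\le1.
\]
\end{lemma}

\begin{proof}
Put $Z_j=z_j$ for the semigroup $S_D$, and $Z_j=e^{\beta_jy/\alpha_j}z_j$ for its adjoint. Each $Z_j$ then has a Dirichlet or a Neumann condition at each of its ports. Extend it evenly across $x=0$. Then extend it to $(-1,1)\times\R$ by successive reflections in $y$, odd at the Dirichlet sides and even at the Neumann sides. The extensions are weak solutions with
\[
|\partial_tZ_j-\alpha_j\Delta Z_j|\le C|\nabla Z_j|,\qquad|\partial_\nu Z_j|\le C(|Z_f|+|Z_p|)\quad\text{on }x=\pm1.
\]
The functions $|Z_j|$ and $|\nabla Z_j|$ are $2L$-periodic in $y$.

Let $\kappa(y)\ge0$ be smooth and convex, and vanish exactly on $[-3L,3L]$. Put $\psi_0=1-x^2-\kappa(y)$ and $O=\{\psi_0>0\}$. The critical set of $\psi_0$ is $\{0\}\times[-3L,3L]$, so we may take $O_0\subset\{|x|<x_1\}$. Let $\chi\in C_c^\infty(-3L,3L)$ equal $1$ on $[-L,L]$. Apply \eqref{carleman} to $\chi(y)Z_f$ and $\chi(y)Z_p$, with the same weights, and add.

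The sources satisfy $|G|\le C(|\nabla Z|+|Z|)$ and $|h|\le C|Z|$. They are supported in $|y|<3L$, where the weights do not depend on $y$. By periodicity, their integrals are bounded by integrals over $|y|<L$, where $\chi=1$. Take $s=s_1\tau$, so that $s\xi\ge4s_1$. For a large fixed $s_1$, both source terms are absorbed by the left-hand side.

Finally, $e^{-2s\Phi}(s\xi)^3\le C$ everywhere, and $s\Phi\le C/\tau$ for $\tau/4\le t\le3\tau/4$. Since $\|z(\tau)\|\le C\|z(t)\|$ for these $t$, the lemma follows.
\end{proof}

\subsection{Analyticity away from the ends of the membrane}

In this subsection $(\partial_\parallel,\partial_\perp)$ stands for $(\partial_x,\partial_y)$ or $(\partial_y,\partial_x)$.

\begin{lemma}\label{lem:cauchy}
Let $g$ solve $\partial_tg=\alpha\Delta g-\beta\partial_yg$, with $\alpha>0$. Let $\mathcal N$ be the modulus at a given point, or the $L^2$ norm on a rectangle at a given time. Suppose that, for some $B\geq1$ and $M,\tau>0$,
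\[
\mathcal N(\partial_t^k\partial_\parallel^m\partial_\perp^ig)\le MB^{k+m}k!\,m!\,\tau^{-k}\qquad(k,m\ge0,\ i=0,1).
\]
Then, with $B_1$ depending only on $B,\alpha,\beta$,
\[
\mathcal N(\partial_t^k\partial_\parallel^m\partial_\perp^ng)\le Me^{1/\tau}B_1^{k+m+n}k!\,(m+n)!\,\tau^{-k}\qquad(k,m,n\ge0).
\]
\end{lemma}

\begin{proof}
Solve the equation for $\partial_\perp^2g$. By induction, $\partial_\perp^ng$ is a linear combination of terms $\partial_t^l\partial_\parallel^q\partial_\perp^ig$ with $i\le1$ and $2l+q+i\le n$, and the moduli of the coefficients add up to at most $C^n$. Apply the hypothesis to each term. Then use $(k+l)!\le2^{k+l}k!\,l!$, $\tau^{-l}\le l!\,e^{1/\tau}$ and $(l!)^2(m+q)!\le(m+n)!$.
\end{proof}

Estimates of the following form are proved in \cite{AEWZ,EMZ} for Dirichlet problems. We give a direct proof that covers the membrane.

\begin{lemma}\label{lem:analytic}
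Let $\mathcal K_0\subset\overline\Omega\setminus\{(1,0),(1,L)\}$ be compact. There is $C$ such that every free solution satisfies
\[
|\partial_t^k\partial_x^m\partial_y^nz|\le e^{C/\tau}C^{k+m+n}k!\,(m+n)!\,\tau^{-k}\|z_0\|\qquad\text{on }[\tau/2,\tau]\times\mathcal K_0,
\]
for all $0<\tau\le1$ and $k,m,n\ge0$.
\end{lemma}

\begin{proof}
Let $\|z_0\|=1$, and extend $z$ evenly across $x=0$. We use two families of rectangles:
\[
R_\rho=(-1+\rho,1-\rho)\times(0,L)\ \text{ with }\partial_\parallel=\partial_x,\qquad
R_\rho=(-1,1)\times(\rho,L-\rho)\ \text{ with }\partial_\parallel=\partial_y.
\]
For a small fixed $\rho$, the closures of the two rectangles $R_{2\rho}$ cover $\mathcal K_0$. In each family, the weak formulation, with its boundary conditions, is invariant under small translations in the direction of $\partial_\parallel$.

Let $Z$ be a weak solution on $R_{\rho'}$ that is smooth in time. Test its equation with $\chi^2Z$, where $\chi$ is a cutoff in the tangential variable, equal to $1$ on $R_{\rho'+h}$, with $|\chi'|\le2/h$. The membrane term is nonnegative, so for $h\le1$
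\[
\|\nabla Z\|_{L^2(R_{\rho'+h})}\le\frac Ch\bigl(\|Z\|_{L^2(R_{\rho'})}+h^2\|\partial_tZ\|_{L^2(R_{\rho'})}\bigr).
\]
Applied to difference quotients, this shows that $\partial_\parallel Z$ is again such a solution on every smaller rectangle.

Let $i\le1$ and $N=m+i\ge1$. Iterate the inequality $N$ times with $h=\rho/N$, and use \eqref{smooth}. For $t\in[\tau/2,\tau]$,
\begin{align*}
\|\partial_t^k\partial_\parallel^m\partial_\perp^iz(t)\|_{L^2(R_{2\rho})}
&\le(CN)^N\sum_{l=0}^N\binom NlN^{-2l}C^{k+l+1}(k+l)!\,\tau^{-k-l}\\
&\le C^{k+N+1}N^Nk!\,\tau^{-k}\Bigl(1+\frac C{N\tau}\Bigr)^N
\le e^{C/\tau}C^{k+m}k!\,m!\,\tau^{-k}.
\end{align*}
Here we used $(k+l)!\le2^{k+l}k!\,N^l$. For $N=0$ the final bound follows from \eqref{smooth}. Lemma~\ref{lem:cauchy} now bounds all the derivatives of each component in $L^2(R_{2\rho})$. The embedding $H^2(R_{2\rho})\subset C(\overline{R_{2\rho}})$ gives the pointwise estimate.
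\end{proof}

\end{document}
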